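# ONE BLOCK, THREE GAPS: WHEN THE CROSS BLOCK ALONE IDENTIFIES BOTH GRAPHS OF A LINEAR DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cross block of a transition score measures drift weighted by noise precision. At one observation gap it cannot separate the two, and Anonymous (2027) leave open whether several gaps can. We determine how far this obstruction extends for stable Ornstein–Uhlenbeck models in every dimension $D\ge2$. It extends to every pair of gaps: a model with empty dynamics and synchronous graphs can share both cross blocks with a model whose graphs are complete. For gaps $\Delta$ and $2\Delta$, our construction is optimal. Among models whose noise-whitened drift has norm at most $L$, these two cross blocks identify the graphs if and only if $L\Delta\le\log(1+\sqrt2)$. Adding the gap $3\Delta$ restores identification at all decay rates, provided rotation and transient growth have rate at most $1/(30\Delta)$. The curvature block is then unnecessary for identification, but it still matters for accuracy. For well-conditioned models at short gaps, recovery without it tolerates cross-block error of order exactly $\Delta^{3/2}$, against $\Delta^{1/2}$ for the two-block readout.

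## 1 INTRODUCTION

A diffusion with correlated noise carries two graphs. Its drift defines a directed dynamics graph, and its noise precision defines an undirected synchronous graph. The CAST method of Anonymous (2027) reads both from derivatives of a transition score. The cross block contains a product of precision and drift, and the curvature block supplies the precision that is divided out. The case for using both blocks is Proposition 3.1 of that paper: at any fixed gap, two stable Ornstein–Uhlenbeck (OU) models with different graphs can have the same cross block.

A gap-conditioned score, however, provides cross blocks at many gaps, and the pair in that proposition changes with the gap. Remark B.2 of the paper leaves open whether multiple gaps restore identifiability. Either a single pair defeats many gaps, or the curvature block is redundant.

A Taylor expansion does not settle the question. It recovers the parameters only as the gaps tend to zero, and its error depends on the conditioning of the drift. We give exact answers at fixed gaps, with constants independent of dimension and conditioning.

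**Contributions.** All results concern OU models. **(i)** For every two gaps, we construct stable models with equal cross blocks and opposite graphs. **(ii)** For gaps $\Delta,2\Delta$, we prove that $\log(1+\sqrt2)/\Delta$ is the sharp critical rate, from both the slow and the fast side. Any two sufficiently short irregular gaps also identify a stable model. **(iii)** Under a bound on irreversibility, we prove that $\Delta,2\Delta,3\Delta$ suffice at all decay rates. In that class, the number of consecutive grid gaps needed is exactly two or three. **(iv)** For well-conditioned models at short gaps, we give matching upper and lower bounds on the tolerable cross-block error.

## 2 PRELIMINARIES

**Model and targets.** A model is a pair $(A,\Sigma)$ with $\Sigma\succ0$, describing
$$\mathrm dX_t=AX_t\,\mathrm dt+\Sigma^{1/2}\mathrm dW_t,\qquad X_t\in\mathbb R^D .$$
It is *stable* if every eigenvalue of $A$ has negative real part. The graph $G_{\rm dyn}$ has an edge $i\to j$ when $i\ne j$ and $A_{ji}\neq0$. The graph $G_{\rm inst}$ is the off-diagonal support of $\Theta=\Sigma^{-1}$.

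**Score blocks.** The transition law at gap $t$ is $\mathcal N(M_tx,Q_t)$, where $M_t=e^{tA}$ and $Q_t=\int_0^te^{uA}\Sigma e^{uA^\top}\mathrm du$. The score of the increment $z=(X_t-x)/\sqrt t$ has curvature block $J_{zz}=-tQ_t^{-1}$ and cross block
$$J_{zx}=-\sqrt t\,C_t,\qquad C_t=Q_t^{-1}(I-M_t).\tag{1}$$
Two models *agree at $t$* if they have the same $C_t$. A change of coordinates $x\mapsto Bx$ sends $C_t$ to $B^{-\top}C_tB^{-1}$, so agreement does not depend on coordinates.

**Three rates.** Write $\|\cdot\|$ for the operator norm, and let $\bar A=\Sigma^{-1/2}A\Sigma^{1/2}$ have symmetric part $\bar A_s$ and skew part $\bar A_k$. The *speed*, *slowest decay*, and *irreversibility* of the model are
$$L=\|\bar A\|,\qquad \alpha=-\lambda_{\max}(\bar A_s),\qquad \omega=\max\{\|\bar A_k\|,-\alpha\}.$$
Thus $\omega$ bounds rotation and transient growth, and does not restrict how fast the process decays. A stable model is *reversible* if $\Theta A$ is symmetric, or equivalently $\omega=0$. In that case $\alpha$ and $L$ are the extreme eigenvalues of $-A$.

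The eigenvalues of $A$ have imaginary parts at most $\omega\le L$ in modulus. Among stable models with $\omega\Delta<\pi$, the transition law at $\Delta$ therefore determines the model. Indeed, $\Delta A$ is the principal logarithm of $M_\Delta$, and $\Sigma=-(AP+PA^\top)$ with $P=\sum_{j\ge0}M_\Delta^jQ_\Delta(M_\Delta^\top)^j$.

## 3 CONSTRUCTION

For a stable reversible model, diagonalizing $\bar A$ in Equation (1) gives
$$C_t=\Theta\,c_t(-A),\qquad c_t(a)=\frac{2a}{1+e^{-at}}.\tag{2}$$
The ratio $c_s(a)/c_t(a)$ tends to one for very slow modes and also for very fast modes. A slow mode can therefore imitate a fast one at two gaps, once its noise is rescaled.

**Proposition 3.1 (Every pair of gaps fails).** *Let $D\ge2$, $0<s<t$, and $\ell_*=\log(1+\sqrt2)$. There are two stable reversible models of speed at most $(2+\log(t/s))/t$ that agree at $s$ and $t$, such that both graphs are empty for one and complete for the other. For $(s,t)=(\Delta,2\Delta)$, all eigenvalues of $-\Delta A$ in both models can be taken arbitrarily close to $\ell_*$. Appendix B gives the proof.*

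At gaps $\Delta$ and $2\Delta$, distinct rates $a,b$ imitate each other exactly when
$$(1+e^{-a\Delta})(1+e^{-b\Delta})=2,\qquad\text{equivalently}\qquad\sinh(a\Delta)\sinh(b\Delta)=1.\tag{3}$$
One example is $a\Delta=\log2$ and $b\Delta=\log3$. The fixed point of this pairing is $\ell_*$. The construction also produces a pair with an edge pointing in opposite directions (Appendix B).

**Remark 3.2 (A unit root defeats all gaps).** Stability cannot be dropped from the results below. Consider
$$A_\beta=\begin{pmatrix}-1&0\\-\beta&0\end{pmatrix},\qquad\Sigma_\beta=\begin{pmatrix}1&\beta\\ \beta&1+\beta^2\end{pmatrix}.$$
These models arise from $\beta=0$ by the shear $x_2\mapsto x_2+\beta x_1$, which fixes $C_t=\operatorname{diag}(c_t(1),0)$. They agree at every gap, although both graphs gain an edge when $\beta\ne0$.

## 4 THEORY

We first show that the construction is optimal for two grid gaps. We then add a third gap and quantify the effect of estimation error.

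### 4.1 Two gaps and the critical rate

Proposition 3.1 uses only symmetric matrices. Nonnormal drifts offer far more freedom, but they do not move the threshold.

**Theorem 4.1 (Sharp two-gap threshold).** *Suppose two stable models agree at $\Delta$ and $2\Delta$.*

*(a) If both have $L\Delta\le\ell_*$, they are equal.*

*(b) If both have $\alpha\Delta>\ell_*$, they have the same transition law at $\Delta$. They are equal if both also have $\omega\Delta<\pi$.*

*For $D\ge2$, the constant $\ell_*$ can be neither increased in (a) nor decreased in (b). Appendix C gives the proof.*

The proof of (a) measures the mismatch between the two transition covariances by a symmetric matrix $S$. Agreement at one gap yields a matrix $Z$ with $\|Z\|\ge\|S\|$. This inequality comes from a similarity, so conditioning does not enter. Agreement at the second gap gives $\|Z\|\le\|S\|(e^{L\Delta}-1)/(1+e^{-L\Delta})$, and this factor reaches one at $\ell_*$.

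At short gaps, the ratio of the gaps is immaterial.

**Theorem 4.2 (Irregular gaps).** *There is an absolute constant $c_0>0$ such that, for all $0<s<t$, two stable models with $Lt\le c_0$ that agree at $s$ and $t$ are equal. Appendix E gives the proof.*

With Proposition 3.1, this places the critical speed at order $1/t$ whenever $t/s$ is bounded. On the grid, failures are exceptional at every speed.

**Proposition 4.3 (Generic identification).** *Let $D\ge2$ and $\Delta>0$. For Lebesgue-almost every stable model, any stable model that agrees with it at $\Delta$ and $2\Delta$ has the same transition law at $\Delta$. Appendix C gives the proof.*

Models with a missing edge themselves form a null set, so graph recovery still needs a worst-case guarantee.

### 4.2 A third gap removes the speed limit

**Theorem 4.4 (Three-gap identification).** *Two stable models are equal in either of the following cases:*

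*(a) both have $\omega\Delta\le1/30$, and they agree at $\Delta$, $2\Delta$, and $3\Delta$;*

*(b) both are reversible, and they agree at any three distinct gaps.*

*Appendix D gives the proof.*

Part (a) allows arbitrarily slow and arbitrarily fast modes to interact. Some bound on $\omega$ is necessary. With $\Sigma=I$, the drifts $-I\pm\frac\pi\Delta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ have identical transition laws at every multiple of $\Delta$.

**Corollary 4.5 (Exact number of gaps).** *Fix $D\ge2$, $L_0\in(0,\infty]$, and $0\le\omega_0\le1/(30\Delta)$. Among stable models with $L\le L_0$ and $\omega\le\omega_0$, the least $k$ for which the cross blocks at $\Delta,\dots,k\Delta$ determine both graphs is*
$$k=\begin{cases}2,&L_0\Delta\le\log(1+\sqrt2),\\3,&L_0\Delta>\log(1+\sqrt2).\end{cases}$$

*Proof.* One gap fails at every positive speed bound (Appendix B). Combine this with Proposition 3.1 and Theorems 4.1(a) and 4.4(a). □

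### 4.3 From cross-block error to support recovery

For $D\ge2$, $\kappa\ge2$, and $0<\gamma\le1/2$, let $\mathcal K$ be the class of stable models such that $\|A\|,\|A^{-1}\|,\|\Sigma\|,\|\Theta\|\le\kappa$ and every nonzero off-diagonal entry of $A$ or $\Theta$ has modulus at least $\gamma$. Suppose each available $J_{zx}$ is known up to an arbitrary error of norm at most $\eta$.

**Proposition 4.6 (Accuracy without curvature).** *If $\eta\ge\gamma\Delta^{3/2}$, no rule recovers either graph throughout $\mathcal K$, even from the cross blocks at all gaps in $(0,2\Delta]$. Conversely, there is $c=c(\kappa)>0$ such that the gaps $\Delta,2\Delta$ recover both graphs when $\Delta\le c\gamma$ and $\eta\le c\gamma\Delta^{3/2}$. Appendix F gives the proof.*

With an accurate curvature block, cross-block error enters CAST as $\eta/\sqrt\Delta$ (Anonymous, 2027, Theorem D.2). Omitting curvature thus costs a factor of order $\Delta$ in tolerance.

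## 5 RELATED WORK

**Score blocks and structural readout.** The closest result is the one-gap counterexample of Anonymous (2027). Our construction borrows its idea of rotating a reversible model whose cross block is scalar, and makes that block scalar at two gaps at once. Kinger et al. (2026) identify a precision-weighted transition Jacobian from cross-block score products and obtain its support under diagonal noise. Their block uses the terminal state in place of the increment, so it differs from Equation (1). Giorgini (2026) uses conditional scores at several lags, together with the stationary score and lagged correlations. We know of no earlier result that separates the drift and correlated noise of an OU model using only cross blocks at finitely many gaps.

**Identification of linear diffusions.** Phillips (1973) and Hansen & Sargent (1983) study aliasing when the whole sampled law is known. Wang et al. (2023) identify generators from the law of the process, and Guan et al. (2024) identify them from temporal marginals. These data include covariances, which are unobserved here.

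**Tools.** We use the inequality of von Neumann (1951). The product rule in Appendix A is the usual difference calculus for noncommutative functions (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014). Proposition 4.3 uses the classical link between Riccati equations and invariant subspaces (Lancaster & Rodman, 1995). Equation (3) has the form of the duality relation of Kramers & Wannier (1941).

## 6 DISCUSSION AND CONCLUSION

For stable OU models, the fixed-gap obstruction extends to any two gaps. It extends to $\Delta,2\Delta$ only when the speed exceeds $\log(1+\sqrt2)/\Delta$, and it does not extend to $\Delta,2\Delta,3\Delta$ when $\omega\Delta\le1/30$. In the identified regimes, the cross blocks already determine the curvature block.

Our results do not cover nonlinear drifts or measurement noise. The constant $1/30$ is not optimized, and we do not know whether Theorem 4.4(a) holds for all $\omega\Delta<\pi$. Irregular triples for fast irreversible models also remain open, as does the factor $\log(t/s)$ between Proposition 3.1 and Theorem 4.2.

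# APPENDIX

## A Coordinates and a Product Rule

**Whitening.** The bounds $L\le\ell$, $\alpha\ge a$, and $\|\bar A_k\|\le w$ are respectively equivalent to
$$A\Sigma A^\top\preceq\ell^2\Sigma,\qquad A\Sigma+\Sigma A^\top\preceq-2a\Sigma,\qquad\pm\mathrm i(A\Sigma-\Sigma A^\top)\preceq2w\Sigma .$$
Multiply by $e^{uA}$ on the left and $e^{uA^\top}$ on the right, and integrate over $u$. The same inequalities follow with $Q_\Delta$ in place of $\Sigma$. All three rate bounds therefore hold for $A$ itself in any coordinates where $Q_\Delta=I$.

**Comparing two models.** Take a reference covariance for each model: $Q_\Delta$ in Appendices C and D, and $\Sigma$ in Appendix E. Choose common coordinates in which these are $I$ and $\Lambda^2$, with $\Lambda\succ0$. Then transform the second model by $\Lambda^{-1}$, and mark its transformed quantities with primes. Both reference covariances are now $I$, and agreement at $t$ reads
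$$C_t'=\Lambda C_t\Lambda.\tag{4}$$
Put $S=\Lambda-\Lambda^{-1}$ and $\lambda=\|\Lambda\|$. Exchanging the models replaces $\Lambda$ by $\Lambda^{-1}$. Except in the proof of Proposition 4.3, we order them so that
$$\|\Lambda^{-1}\|\le\lambda,\qquad\text{and hence}\qquad\|S\|=\lambda-\lambda^{-1}.\tag{5}$$

For a matrix $f$ computed from the first model and its counterpart $f'$, define $\partial f=\Lambda f-f'\Lambda$. Direct multiplication gives
$$\partial I=0,\qquad\partial(fg)=(\partial f)g+f'\,\partial g,\qquad\partial(f^{-1})=-f'^{-1}(\partial f)f^{-1}.$$
If $f'=\Lambda f\Lambda$, then $\partial f=-f'S$. Stability makes every $C_t$ invertible, so agreement at $s$ and $t$ implies
$$\partial C_t=-C_t'S,\qquad\partial(C_t^\top)=-C_t'^\top S,\qquad\partial(C_sC_t^{-1})=0.\tag{6}$$

## B Proof of Proposition 3.1

**Choosing the rates.** Let $r(a)=c_s(a)/c_t(a)=(1+e^{-at})/(1+e^{-as})$. Then
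$$(\log r)'(a)=\frac s{1+e^{as}}-\frac t{1+e^{at}},$$
which is negative at $a=0$. Put $u=s/t$ and $a_1=(2-\log u)/t$. The derivative is positive at $a_1$ exactly when $e^{u(2-\log u)}-u<e^2-1$. This holds because $u(2-\log u)\le1+u$ and $e^{1+u}-u$ is strictly increasing on $[0,1]$.

Hence $r$ has an interior minimum on $[0,a_1]$, and there are $0<a<b<a_1$ with $r(a)=r(b)$. Since $c_s$ is strictly increasing,
$$\vartheta:=\frac{c_s(a)}{c_s(b)}=\frac{c_t(a)}{c_t(b)}\in(0,1).$$

**Building the models.** Let $\Theta_0\succ0$, and let $\Pi$ satisfy $\Pi^2=\Pi$ with $\Theta_0\Pi$ symmetric. Set
$$A_\Pi=-aI-(b-a)\Pi,\qquad\Theta_\Pi=\Theta_0(I-\Pi)+\vartheta\,\Theta_0\Pi .$$
Then $\Theta_\Pi=(I-\Pi)^\top\Theta_0(I-\Pi)+\vartheta\,\Pi^\top\Theta_0\Pi\succ0$, and $\Theta_\Pi A_\Pi$ is symmetric. The model is stable and reversible, with speed at most $b$. For $\tau\in\{s,t\}$, Equation (2) gives
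$$C_\tau=c_\tau(a)\Theta_0(I-\Pi)+\vartheta c_\tau(b)\Theta_0\Pi=c_\tau(a)\Theta_0,$$
which does not depend on $\Pi$. With $\Theta_0=I$, the choice $\Pi=0$ gives empty graphs, and $\Pi=\mathbf 1\mathbf 1^\top/D$ gives complete graphs.

**Grid gaps.** With $m=e^{-a\Delta}$ and $n=e^{-b\Delta}$, the equation $r(a)=r(b)$ becomes $(m-n)(mn+m+n-1)=0$. This gives Equation (3). Every $b>\ell_*/\Delta$ has a partner $a<\ell_*/\Delta$, and the two approach $\ell_*/\Delta$ together. □

**Two variants.** For $\Theta_0=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$, the choices $\Pi=e_1e_1^\top\Theta_0$ and $\Pi=e_2e_2^\top\Theta_0$ give the single edges $2\to1$ and $1\to2$. For agreement at one gap $s$, any $0<a<b$ work with $\vartheta=c_s(a)/c_s(b)$. One gap therefore fails at arbitrarily small speed.

## C Proofs for Two Grid Gaps

Rescale time so that $\Delta=1$, and use Appendix A with $Q_1=Q_1'=I$. Write
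$$M=e^A,\quad T=M^\top,\quad U=I-M=C_1,\quad P_k=\sum_{j<k}M^j,\quad Q_k=\sum_{j<k}M^jT^j .$$
The matrices $M$, $U$, and $P_k$ are invertible. Define $Z=U'^\top SU^{-\top}$. Agreement at gap 1 and Equation (6) give
$$\partial M=U'S,\qquad\partial T=U'^\top S=ZU^\top.\tag{7}$$
If $S=0$, then $\Lambda=I$ and $U'=U$, so the transition laws coincide. Each proof below establishes $S=0$.

**Lemma C.1 (One gap).** *The number $\lambda^2-1$ is an eigenvalue of $\Lambda^{-1}Z$. Under the ordering (5), $\|Z\|\ge\|S\|$.*

*Proof.* Equation (4) gives $\Lambda^{-1}Z=U^\top(\Lambda^2-I)U^{-\top}$. Consequently $\lambda^2-1\le\lambda\|Z\|$. □

**Lemma C.2 (Further gaps).** *Define $F_k$ by $F_kU^\top=I-P_k^{-1}Q_k$. If the models agree at $1$ and $k$, and $F_k,F_k'$ are invertible, then $\partial(F_k^{-1})=-ZF_k^{-1}$. In particular, agreement at $1$ and $2$ implies*
$$U'S=\partial M=M'Z(I+M).\tag{8}$$

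*Proof.* Since $C_k=Q_k^{-1}P_kU$, we have $P_k^{-1}Q_k=C_1C_k^{-1}$. Equations (6) and (7) give
$$0=\partial(F_kU^\top)=(\partial F_k-F_k'Z)U^\top.$$
The rule for inverses proves the first claim. Next, $P_2-Q_2=MU^\top$, so $F_2^{-1}=M^{-1}+I$. Hence $M'^{-1}(\partial M)M^{-1}=Z(M^{-1}+I)$, which is Equation (8). □

**Proof of Theorem 4.1(a).** Write $\ell=\ell_*$. Then $\ell<1$ and $e^\ell-1=1+e^{-\ell}=\sqrt2$.

On $[0,\ell]$, the function $v\mapsto\log\cos v-\sqrt{\ell^2-v^2}$ is nondecreasing, because $\tan v\le v/\sqrt{1-v^2}$. It follows that $\operatorname{Re}e^z\ge e^{-\ell}$ for complex $|z|\le\ell$. Von Neumann's inequality states that $\|f(A)\|\le\max_{|z|\le\ell}|f(z)|$ when $\|A\|\le\ell$ and $f$ is analytic near that disc. Therefore $\|(I+M)^{-1}\|\le1/\sqrt2$.

Suppose $\lambda>1$. Let $x$ be a real unit eigenvector of $\Lambda^{-1}Z$ for the eigenvalue $\lambda^2-1$, and put
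$$y=(I+M)^{-1}x,\qquad w=Sy,\qquad u=(e^{-A'}-I)w .$$
Equation (8) says that $u=Zx$. Hence
$$\lambda^2-1=|\Lambda^{-1}u|\le\lambda|u|\le\lambda\sqrt2\,|w|\le\lambda\|S\|=\lambda^2-1,$$
and equality holds throughout.

Equality in the first inequality gives $\Lambda^{-1}u=\lambda u$. So $u$ is a positive multiple of $x$, and $Sx=-\|S\|x$.

In the series $u=\sum_{n\ge1}(-A')^nw/n!$, the $n$th term has norm at most $\ell^n|w|/n!$. Equality in the second inequality forces every term to be a positive multiple of $u$. Comparing the first two terms and cancelling the invertible matrix $A'$ shows that $w$ is also a positive multiple of $u$. Thus $x^\top w>0$.

On the other hand, $\|M-I\|\le\sqrt2<2$ gives
$$x^\top w=(Sx)^\top y=-\|S\|\,y^\top(I+M)y<0.$$
This contradiction proves $S=0$. The models are equal because $\omega\le\ell<\pi$. □

**Proof of Theorem 4.1(b).** Here $\|M\|,\|M'\|\le m$ for some $m<\sqrt2-1$. Put $Y=U^{-1}MU^\top$ and $V=U^{-\top}(I+M)$. Equation (8) becomes
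$$S=Y'SV.\tag{9}$$
We have $\|V\|\le(1+m)/(1-m)$. Let $Y'x=\tau x$ for a complex unit vector $x$, and put $r=|T'x|\le m$. The eigenvalue equation gives $(1+\tau)\,x^*M'x=r^2+\tau$. Since $|x^*M'x|\le r$,
$$0\ge|r^2+\tau|^2-r^2|1+\tau|^2=(1-r^2)(|\tau|^2-r^2).$$
So $Y'$ has spectral radius at most $m$. As $m(1+m)<1-m$, iterating Equation (9) gives $S=Y'^nSV^n\to0$.

Proposition 3.1 shows that both parts of the theorem are sharp. □

**Proof of Proposition 4.3.** Take the given model as the unprimed one, whitened by $Q_1^{-1/2}$. Equation (9) uses neither a rate bound nor the ordering (5). Exchanging the models in it gives $YS=SV'^{-1}$, and transposing it gives $V^{-\top}S=SY'^\top$. The range of $S$ is therefore invariant under both $Y$ and $V^{-\top}$.

Also $V^{-1}=P_2^{-1}Q_2-T$, so $\partial(V^{-1})=-U'^\top S$. For the symmetric matrix $E=S\Lambda$, this yields
$$YE=SV'^{-1}\Lambda=EV^{-1}+EU^\top E .$$
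Hence $S=0$ whenever both of the following hold:

1. $I$, $Y$, and $V^{-\top}$ generate the full matrix algebra.
2. The equation $RY-V^{-1}R=U^\top$ has a unique solution $R$, and $R$ is not symmetric.

Indeed, the first condition makes a nonzero $E$ invertible, and $R=E^{-1}$ then violates the second.

Take $M=\epsilon M_0$, where $M_0$ is the $D\times D$ nilpotent shift. As $\epsilon\to0$,
$$Y/\epsilon\to M_0,\qquad(I-V^{-\top})/\epsilon\to M_0+M_0^\top,\qquad R=-I-2\epsilon M_0+O(\epsilon^2).$$
Since $M_0$ and $M_0^\top$ generate all matrices, both conditions hold for small $\epsilon\neq0$. Each is certified by the nonvanishing of rational functions of $M$. They therefore hold outside the zero set of a nonzero polynomial.

The whitened $M$ is a real-analytic function of $(A,\Sigma)$ on the connected open set of stable models. Its image has interior, because $(A,\Sigma)\mapsto(M_1,Q_1)$ is a local diffeomorphism at $(-I,I)$. The polynomial thus pulls back to a nonzero analytic function, whose zero set is null. □

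## D Proof of Theorem 4.4

**Part (a): norm bounds.** Keep the notation of Appendix C, and put $N=M-T$, $H=I+M+MT$, and $\delta=0.035$. The following bounds hold for both models.

Let $A_s$ be the symmetric part of $A$. For $u\ge0$, both $\|e^{uA}\|$ and $\|e^{uA_s}\|$ are at most $e^{u/30}$. Duhamel's formula gives $\|M-e^{A_s}\|\le e^{1/30}/30\le\delta$. Therefore
$$\|M\|\le1+\delta,\qquad\|N\|\le2\delta,\qquad\|Q_2\|\le2.08,\qquad y^\top Hy\ge(1-\delta)|y|^2+|Ty|^2 .$$
In particular, $H$ is invertible. If $Hy=Mx$, then $(1-\delta)|y|^2\le|Ty||x|-|Ty|^2\le|x|^2/4$. Moreover, $P_3=H+MN$ gives $y^\top P_3y\ge(1-\delta-\delta^2)|y|^2$. Thus
$$\|H^{-1}M\|\le0.51,\qquad\|P_3^{-1}\|\le1.04 .$$

**The third-gap identity.** Since $P_3-Q_3=MHU^\top$, we have $HF_3^{-1}=M^{-1}+I+M$. Apply $\partial$ and use Lemma C.2 for $k=2,3$:
$$(\partial H-H'Z)F_3^{-1}=-Z(M^{-1}+I)+M'Z(I+M).$$
By Equations (7) and (8),
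$$\partial H=(\partial M)(I+T)+M'\partial T=M'Z(I+H),$$
so $\partial H-H'Z=M'ZH-Q_2'Z$. Substituting and multiplying on the right by $M$ gives
$$Q_2'ZH^{-1}P_3=M'Z+Z+ZM.$$
With $P_3=H+MN$ and $Q_2'=I+M'T'$, this becomes
$$ZM+M'U'^\top Z=Q_2'ZH^{-1}MN.\tag{10}$$

**Elimination.** Put $p=U'Z$, $q=ZM$, and $\zeta=\|Z\|$. Lemma C.1 gives $\|S\|\le\zeta$. Using $U'^\top=U'+N'$, Equation (10) reads
$$q+M'p=E_1,\qquad E_1:=Q_2'ZH^{-1}MN-M'N'Z,\qquad\|E_1\|\le4.2\,\delta\zeta .$$
Equations (7) and (8) give $-N'S=\partial M-\partial T=M'Z(I+M)-Z(I-T)$, that is,
$$p-(I+M')q=E_2,\qquad E_2:=N'S-ZN,\qquad\|E_2\|\le4\,\delta\zeta .$$
Eliminating gives $P_3'p=E_2+(I+M')E_1$ and $P_3'q=E_1-M'E_2$. Hence
$$\|p\|\le13.1\,\delta\zeta,\qquad\|q\|\le8.7\,\delta\zeta .$$

Finally, $Z=ZT+ZU^\top=q-ZN+U'^\top S$. Therefore $Z^\top Z=Z^\top(q-ZN)+p^\top S$, and
$$\zeta^2\le(8.7+2+13.1)\,\delta\zeta^2=0.833\,\zeta^2 .$$
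So $Z=0$ and $S=0$. The transition laws coincide, and $\omega<\pi$ makes the models equal. □

**Part (b).** Let $t_1<t_2<t_3$. Equation (2) gives $C_t^{-1}=-\frac12(I+e^{tA})A^{-1}\Sigma$. Hence
$$(C_{t_2}^{-1}-C_{t_3}^{-1})(C_{t_1}^{-1}-C_{t_2}^{-1})^{-1}=g(-A),\qquad g(a)=\frac{\int_0^{t_3-t_2}e^{-au}\,\mathrm du}{\int_0^{t_2-t_1}e^{au}\,\mathrm du}.$$
The function $g$ is strictly decreasing, and $-A$ is diagonalizable with positive eigenvalues. So $g(-A)$ determines $A$, and Equation (2) then determines $\Theta$. □

## E Proof of Theorem 4.2

Rescale time so that $t=1$. Use Appendix A with $\Sigma=\Sigma'=I$, and suppose $\|A\|,\|A'\|\le\epsilon$. All implied constants below are absolute.

**Power series.** Call a noncommutative power series in $A,A^\top$ *tame* if the absolute values of its degree-$n$ coefficients sum to at most $b^{n+1}$, for an absolute constant $b$. Sums, products, and transposes of tame series are tame. So is the inverse of a tame series with constant term $I$.

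Let $\mu=\max\{\|\partial A\|,\|\partial(A^\top)\|\}$. By the product rule, a word $w$ of length $n$ satisfies $\|\partial w\|\le n\epsilon^{n-1}\mu$. For small $\epsilon$, a tame series $f$ is therefore within $O(\epsilon)$ of its constant term and satisfies $\|\partial f\|=O(\mu)$. If it has no linear term, then $\|\partial f\|=O(\epsilon\mu)$.

**Factorization.** Write $C=C_1=-\Gamma A$, where $\Gamma=Q_1^{-1}\int_0^1e^{uA}\mathrm du$ is tame with constant term $I$. Then
$$C+A=Q_1^{-1}\int_0^1e^{uA}(e^{uA^\top}-I)\,\mathrm du\;A=\Psi(A)A^\top A,$$
where $\Psi$ is tame, with homogeneous parts $\Psi_n$ and $\Psi_0=I/2$. Since $C_s(A)=C_1(sA)/s$,
$$C_s=-A+s\,\Psi(sA)A^\top A.\tag{11}$$
It follows that
$$C_1-C_s=\tfrac{1-s}2\,\Phi\,C^\top KC,\qquad\Phi=2\sum_{n\ge0}(1+s+\dots+s^n)\Psi_n,\qquad K=(\Gamma\Gamma^\top)^{-1}\succ0 .$$
Both $\Phi$ and $K$ are tame with constant term $I$, uniformly in $s\in(0,1)$. Applying Equation (4) at both gaps and cancelling $C\Lambda$ on the right gives
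$$C^\top(\Lambda K'\Lambda K^{-1})C^{-\top}=\Lambda^{-1}\Phi'^{-1}\Lambda\Phi=I+\Lambda^{-1}\Phi'^{-1}\partial\Phi.\tag{12}$$

**Comparing spectral radii.** Apply $\partial$ to $A=-C+\Psi A^\top A$ and to its transpose. Equation (6) gives $\mu\le O(\epsilon)\|S\|+O(\epsilon)\mu$, so $\mu=O(\epsilon)\|S\|$. By Equation (5), the right side of Equation (12) has norm at most $1+O(\epsilon)(\lambda^2-1)$.

Let $\xi$ be a unit vector with $\Lambda\xi=\lambda\xi$. By the generalized Rayleigh principle, the left side of Equation (12) has spectral radius at least
$$\frac{\xi^\top\Lambda K'\Lambda\xi}{\xi^\top K\xi}=\lambda^2-\lambda\,\frac{\xi^\top(\partial K)\xi}{\xi^\top K\xi}\ge\lambda^2-O(\epsilon)(\lambda^2-1).$$
Thus $\lambda^2-1\le O(\epsilon)(\lambda^2-1)$. For a sufficiently small absolute $\epsilon=c_0$, this forces $\lambda=1$. Then $\Lambda=I$ and $\mu=0$, so the covariances and drifts coincide. □

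## F Proof of Proposition 4.6

**Lower bound.** Take $\Sigma_0=I$, $\Sigma_1=I+\gamma(e_1e_2^\top+e_2e_1^\top)$, and $A_i=-\Sigma_i$. Both models lie in $\mathcal K$, and they differ in both graphs. Equation (2) gives $C_t=2(I+e^{-t\Sigma_i})^{-1}$.

The function $v\mapsto2/(1+e^{-tv})$ is $t/2$-Lipschitz, and the eigenvalues of $\Sigma_1$ lie within $\gamma$ of $1$. The two blocks $J_{zx}$ therefore differ by at most $\gamma t^{3/2}/2$. For every $t\le2\Delta$, their midpoint is within $\gamma\Delta^{3/2}$ of each. A rule given these midpoints must fail on one of the models.

**Upper bound.** Constants here depend only on $\kappa$. Undoing the whitening in Equation (11) gives
$$C_t=-\Theta A+\tfrac t2A^\top\Theta A+O(t^2).$$
The observed blocks provide $\widehat C_\Delta$ and $\widehat C_{2\Delta}$ with error at most $\eta/\sqrt\Delta$. Set
$$\widehat\Sigma=\tfrac2\Delta\,\widehat C_\Delta^{-\top}(\widehat C_{2\Delta}-\widehat C_\Delta)\widehat C_\Delta^{-1},\qquad\widehat A=-\widehat\Sigma\,\widehat C_\Delta,\qquad\widehat\Theta=\widehat\Sigma^{-1}.$$
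The matrices $\Theta A$ and $\Sigma$ have bounded inverses. For small $c$, all three estimates therefore exist and have error $O(\Delta+\eta\Delta^{-3/2})=O(c\gamma)$. Once this is below $\gamma/2$, thresholding the off-diagonal entries of $\widehat A$ and $\widehat\Theta$ at $\gamma/2$ in modulus recovers both graphs. □
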